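\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal rates of density aggregation at the smallest leading constant:\\ the exponent $2/3$ for Hellinger-type losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal rate of model selection aggregation of $M$ densities on $\R^d$, from $n$ observations, for the squared Hellinger distance and every leading constant. Below the constant $2$ the remainder does not tend to zero. At the constant $2$ the optimal rate is $M/n$ if $M\le n^{1/3}$, and $\min\{1,(\log(2+M^3/n)/n)^{2/3}\}$ otherwise. So the best constant and the classical rate $\log M/n$ cannot be attained together, and we determine the whole transition between them. The exponent $2/3$ is not special to this loss. For any bounded $\varphi$-divergence with $\varphi$ quadratic near $1$, the smallest leading constant is the maximum of two explicit numbers. If they differ and $M\ge n^{1/3}$, the optimal rate at that constant is the same as for the Hellinger loss. If they coincide, it is $(\log M/n)^{1/2}$ for $n^2\le M\le e^n$.
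\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$. Let $f_1,\dots,f_M$ be $M\ge2$ given densities, for instance estimators computed on another sample. In model selection aggregation one looks for a density $\tilde f_n$, built from the data, such that
\begin{equation}\label{oracle}
\E_f D(f,\tilde f_n)\le \Lambda\min_{1\le j\le M}D(f,f_j)+\psi\qquad\text{for all }f,
\end{equation}
where $D$ is a loss. Both the leading constant $\Lambda$ and the remainder $\psi$ should be as small as possible.

For the Kullback--Leibler divergence, the progressive mixture of \citet{yang} and \citet{catoni} has $\Lambda=1$ and $\psi=\log M/(n+1)$. \citet{lecue} proved that this rate is optimal in the sense of \citet{tsy}. He also obtained the lower bounds $\log M/n$ for the squared Hellinger distance and $(\log M/n)^{1/2}$ for the $L_1$-distance. The estimators of \citet{birge} and \citet{yat} attain these remainders, but with $\Lambda>1$, so Lecu\'e could only call the two rates near optimal. This leaves open the optimal rate when $\Lambda$ takes its smallest possible value.

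For the $L_1$-distance the answer is known. The smallest constant is $2$ \citep{cdss,bkm}. After the nearly optimal bound of \citet{bbekm}, \citet{kst} and \citet{aamand} attained this constant with a remainder of order $(\log M/n)^{1/2}$. Thus for both the Kullback--Leibler and the $L_1$ loss, asking for the best constant does not change the rate.

Less is known for the Hellinger distance. The T-estimators of \citet{birge} and the $\rho$-estimators of \citet{bbs} do not aim at the best constant. For $M=2$, the test of \citet{baraud} finds the closer density when the two squared distances differ by a factor above $3+2\sqrt2$, and \citet{mbs} show that no test works below $2+\sqrt2$. These two results concern the selection of one $f_j$, not general aggregates. \citet{bkm} ask how their theory extends to the Hellinger distance and to other $\varphi$-divergences.

We show that for these losses the best constant does change the rate. For the squared Hellinger distance and, say, $\sqrt n\le M\le e^n$, the optimal remainder in (\ref{oracle}) with $\Lambda=2+a$, $0\le a\le1$, is of order
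\[
\min\Big\{\frac{\log M}{an},\ \Big(\frac{\log M}{n}\Big)^{2/3}\Big\},
\]
and no constant below $2$ allows a vanishing remainder. Theorem \ref{thH} gives the rate for all $M$ and $n$. Theorem \ref{thgen} treats all bounded, locally quadratic $\varphi$-divergences. For large dictionaries, the exponent at the smallest constant is then either $2/3$ or $1/2$, and an explicit criterion tells which. To our knowledge these rates are new. They cannot be detected by taking $f$ in the dictionary, as the classical lower bounds do.

Section \ref{secmain} contains the definition of optimality and the main results. The lower bounds are proved in Section \ref{seclow}. The aggregates are constructed and analyzed in Section \ref{secup}.

\section{Main definition and main results}\label{secmain}

Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is continuous and convex, $\varphi(1)=0$, and
\begin{equation}\label{assump}
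\kappa=\lim_{u\to0}\frac{\varphi(1+u)}{u^2}\in(0,\infty),\qquad
\varphi_\infty=\lim_{u\to\infty}\frac{\varphi(u)}u<\infty .
\end{equation}
Put $\ell(p,q)=q\varphi(p/q)$ and $\ell(p,0)=\varphi_\infty p$. The loss is the \emph{$\varphi$-divergence} $D(f,g)=\int\ell(f,g)$. The letters $c,C$ denote positive constants that depend only on $\varphi$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

The function $\ell$ is continuous, convex and homogeneous of degree one on $[0,\infty)^2$. The map $\ell(p,\cdot)$ is nonincreasing on $[0,p]$ and nondecreasing on $[p,\infty)$. By (\ref{assump}),
\begin{equation}\label{comp}
\ell(p,q)\asymp\frac{(p-q)^2}{p+q}.
\end{equation}
So $D$ is bounded and is comparable to the squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Examples are the Jensen--Shannon divergence, the triangular discrimination $\int(f-g)^2/(f+g)$, and the power divergences
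\[
D_\alpha(f,g)=1-\int f^\alpha g^{1-\alpha},\qquad \varphi(u)=1-\alpha+\alpha u-u^\alpha,\qquad0<\alpha<1 .
\]
Note that $H^2=2D_{1/2}$.

Fix $A>1$. Let $\cF(A)$ be the set of Lebesgue densities on $\R^d$ that are bounded by $A$.

\begin{defn}
For $\Lambda\ge0$, $M\ge2$ and $n\ge1$, let
\[
R_\Lambda(M,n)=\sup_{f_1,\dots,f_M\in\cF(A)}\ \inf_{\hat f_n}\ \sup_{f\in\cF(A)}
\Big[\E_fD(f,\hat f_n)-\Lambda\min_{j}D(f,f_j)\Big],
\]
where $\hat f_n$ ranges over all estimators whose values are densities. A function of $(M,n)$ is an \textbf{optimal rate of aggregation with leading constant $\Lambda$} if its ratio to $R_\Lambda(M,n)$ is bounded away from $0$ and $\infty$.
\end{defn}

For $\Lambda=1$ this is the notion of \citet{tsy} and \citet{lecue}, for dictionaries of densities. A dilation of $\R^d$ leaves $D$ unchanged and maps any uniformly bounded family of densities into $\cF(A)$. Our lower bounds use this fact, so they make no claim about densities bounded by $A$ on a fixed cube. Our upper bounds hold for arbitrary densities on any $\sigma$-finite measure space.

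For $0\le a\le1$ define
\[
\psi_n(M,a)=\min\Big\{1,\ \frac{\log(1+aM)}{an},\ \Big(\frac{\log(2+M^3/n)}{n}\Big)^{2/3}\Big\},
\]
where the second term means $M/n$ when $a=0$.

\begin{theo}\label{thH}
Let $D=H^2$. If $0\le\Lambda<2$, then $\inf_{M,n}R_\Lambda(M,n)>0$. For all $M\ge2$, $n\ge1$ and $0\le a\le1$,
\[
R_{2+a}(M,n)\asymp\psi_n(M,a).
\]
In particular, the optimal rate of aggregation with leading constant $2$ is
\[
\frac Mn\quad\text{if }M\le n^{1/3},\qquad
\min\Big\{1,\Big(\frac{\log(2+M^3/n)}{n}\Big)^{2/3}\Big\}\quad\text{if }M>n^{1/3}.
\]
The same statements hold for $D_\alpha$, $0<\alpha<1$, with the leading constant $2$ replaced by $1/\alpha$.
\end{theo}

For $M\le n^{1/3}$, the rate at the constant $2$ is attained by maximum likelihood over the mixtures of the $f_j$, which even competes with the best mixture (Theorem \ref{thmle}). In this range, and at this constant, model selection aggregation is therefore as hard as convex aggregation.

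To state the general result, put for $y\ge0$, $y\neq1$,
\[
Q(y)=\sup_W\frac{\E\,\ell(W,1)}{\E\,\ell(W,y)} .
\]
Here and below, $W$ denotes a nonnegative random variable with mean $1$ and finitely many values. Let
\[
\Lambda_-=\sup_{y<1}Q(y),\qquad \Lambda_+=\max\Big\{1,\sup_{y>1}Q(y)\Big\},\qquad\Lambda_*=\max(\Lambda_-,\Lambda_+).
\]

\begin{theo}\label{thgen}
Let $\varphi$ satisfy (\ref{assump}). Then $1<\Lambda_*<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] If $0\le\Lambda<\Lambda_*$, then $\inf_{M,n}R_\Lambda(M,n)>0$. For each fixed $\Lambda>\Lambda_*$, the optimal rate is $\min(1,\log M/n)$.
\item[(ii)] Suppose that $\Lambda_-\ne\Lambda_+$, and let $0\le a\le1$. If $M\ge n^{1/3}$ or $a\ge1/M$, then
\[
R_{\Lambda_*+a}(M,n)\asymp\psi_n(M,a).
\]
Otherwise, $cM/n\le R_{\Lambda_*+a}(M,n)\le C(M/n)\log(2n/M^3)$.
\item[(iii)] Suppose that $\Lambda_-=\Lambda_+$. If $n^2\le M\le e^n$, then $R_{\Lambda_*}(M,n)\asymp(\log M/n)^{1/2}$.
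\end{enumerate}
\end{theo}

We do not know whether the logarithm in the last bound of (ii) can be removed for every $\varphi$. Both theorems are proved at the end of Section \ref{secup}. We first record some properties of the constants.

\begin{lem}\label{lemconst}
We have $\Lambda_-\ge1+\varphi(0)/\varphi_\infty>1$ and $\Lambda_*<\infty$. Consider a side of $1$ whose constant $\Lambda_\pm$ equals $\Lambda_*$. For each $\eps>0$ there is a pair $(y,W)$, with $y$ on this side, such that
\[
c\le|y-1|\le C,\qquad c\le\E\ell(W,y)\le\E\ell(W,1)\le C,\qquad
\E\ell(W,1)\ge\Lambda_*\E\ell(W,y)-\eps,
\]
where $c,C$ do not depend on $\eps$. We call such a pair $\eps$-extremal.
\end{lem}

\begin{proof}
For the first bound take $y=0$, let $W=N$ with probability $1/N$ and $W=0$ otherwise, and let $N\to\infty$. By (\ref{comp}) and Jensen's inequality, every $W$ satisfies $\E\ell(W,1)\le C$ and $\E\ell(W,y)\ge\ell(1,y)\ge c(y-1)^2/(y+1)$. So $Q$ is bounded outside each neighborhood of $1$ and tends to $0$ at infinity. All the claims follow once we show that $\limsup_{y\to1}Q(y)\le1$.

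Fix $L>1$. By (\ref{assump}) there is $\delta>0$ such that $\ell(p,1)\le\kappa\sqrt L(p-1)^2$ and $L\ell(p,y)\ge\kappa\sqrt L(p-y)^2$ whenever $|p-1|,|y-1|\le\delta$. For these $p$ and $y$,
\begin{equation}\label{local}
\ell(p,1)-L\ell(p,y)\le2\kappa\sqrt L\,(y-1)(p-1).
\end{equation}
For $|p-1|>\delta$, the ratio $\ell(p,1)/(p+1)$ is bounded away from $0$. By homogeneity and uniform continuity on compact sets, $|\ell(p,y)-\ell(p,1)|/(p+1)\to0$ uniformly in $p$ as $y\to1$. Hence (\ref{local}) holds for all $p\ge0$ when $y$ is close to $1$. Taking $p=W$ and expectations gives $Q(y)\le L$.
\end{proof}

\begin{remark}\label{remex}
The examples above fall under (ii). For $D_\alpha$, put $s=\E W^\alpha\le1$. The convex function $y\mapsto\E\ell(W,y)=\alpha+(1-\alpha)y-sy^{1-\alpha}$ is minimal at $y=s^{1/\alpha}\le1$. Its minimum is $\alpha(1-s^{1/\alpha})\ge\alpha\,\E\ell(W,1)$. With Lemma \ref{lemconst}, this gives $\Lambda_+=1$ and $\Lambda_-=1/\alpha$.

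More generally, suppose that $\partial_q\ell(p,1)\ge b(1-p)$ for some constant $b$ and all $p$. Then $\E\ell(W,\cdot)$ is nondecreasing on $[1,\infty)$, so $\Lambda_+=1<\Lambda_-$. For the Jensen--Shannon divergence this condition reads $\log(2/(p+1))\ge(1-p)/2$. For the triangular discrimination it reads $1-4p^2/(p+1)^2\ge1-p$. Both inequalities hold.
\end{remark}

\begin{remark}
Case (iii) does occur. Let $\varphi_s(u)=(\sqrt u-1)^2+s(u-2)_+$ for $s\ge0$. Both constants are continuous in $s$, because $(u-2)_+/(\sqrt u-1)^2$ is bounded. At $s=0$ we have $\Lambda_+<\Lambda_-$. For all $s$ we have $\Lambda_-\le2$, since $(p-2y)_+\ge(p-2)_+$ for $y<1$. Finally, the choice $y=2$, $W\in\{0,4\}$ shows that $\Lambda_+\to\infty$ as $s\to\infty$. So $\Lambda_-=\Lambda_+$ for some $s$.
\end{remark}

In the proofs we write $\psi_n(M,a)=\min\{\tau^2,\gamma(a)\}$, where
\[
\tau=\min\Big\{1,\Big(\frac{\log(2+M^3/n)}n\Big)^{1/3}\Big\},\qquad\gamma(t)=\frac{\log(1+Mt)}{nt}.
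\]
The function $\gamma$ is decreasing, with $\gamma(0)=M/n$ and $\gamma(1/M)=(\log2)M/n$.

\section{Lower bounds}\label{seclow}

We use the classical bound for $f$ in the dictionary: there are $M$ bounded densities such that every estimator satisfies $\max_j\E_{f_j}H^2(f_j,\hat f_n)\ge c\min(1,\log M/n)$. See the proof of Theorem 2 in \citet{lecue}; for $M=2$ it is the two-point bound. By (\ref{comp}), for every $\Lambda$,
\begin{equation}\label{fano}
R_\Lambda(M,n)\ge c\min(1,\log M/n).
\end{equation}

To go further we let $f$ oscillate on a scale too fine for the sample to resolve. This device is used by \citet{cdss}, \citet{bkm} and \citet{mbs} to bound leading constants. Here we place the oscillations on one of $M$ independent sets of measure $r$, and we change the mass of that set by a proportion of order $\eta$. The change creates an excess risk of order $r\eta$. Roughly speaking, the set cannot be located if $nr\eta^2$ is small compared with $\log M$, and an estimator that does not locate it can recover only a quantity of order $r^2$. Taking $\eta$ to be a large multiple of $r$ gives the exponent $2/3$.

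Take $r\in(0,1)$, $\eta\in[0,1/2]$, and two pairs $(y_0,W_0)$, $(y_1,W_1)$ with $y_0,y_1\ge0$ and $ry_1+(1-r)y_0=1$. For $b=0,1$, let $V_b$ equal $y_b$ with probability $\eta$ and be distributed as $W_b$ otherwise. Put
\[
F_b(q)=\E\ell(V_b,q)=(1-\eta)\E\ell(W_b,q)+\eta\,\ell(y_b,q).
\]
Let $\mu$ be the law on $\Omega=\{0,1\}^M$ of $M$ independent Bernoulli$(r)$ variables. The functions $u_j(\omega)=1+\eta(y_{\omega_j}-1)$ are densities with respect to $\mu$. Draw $J$ uniformly in $\{1,\dots,M\}$, and then $\omega^1,\dots,\omega^n$ independently with density $u_J$. Let $\pi$ be the posterior law of $J$, and put $\bar\omega=\sum_j\pi_j\omega_j$ for $\omega\in\Omega$. Then
\begin{equation}\label{moments}
\int\bar\omega\,d\mu=r,\qquad\int(\bar\omega-r)^2d\mu\le r\sum_j\pi_j^2 .
\end{equation}

\begin{lem}\label{lemhide}
Let $\beta<\varphi(0)$, and put $\Gamma(x)=\inf_{q\ge0}\{xF_1(q)+(1-x)F_0(q)-\beta(q-1)\}$ for $x\in[0,1]$. Then
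\begin{equation}\label{bayes}
R_\Lambda(M,n)\ge\E\int\Gamma(\bar\omega)\,d\mu-\Lambda\big[rF_1(y_1)+(1-r)F_0(y_0)\big].
\end{equation}
Moreover, $\E\sum_j\pi_j^2\le12e^{n\chi}/M$, where $\chi=\int(u_1-1)^2d\mu$.
\end{lem}

\begin{proof}
Identify the unit cube of $\R^d$, as a probability space, with $\Omega\times[0,1)$ under the product of $\mu$ and the Lebesgue measure. The dictionary is $f_j(\omega,s)=y_{\omega_j}$. Let $v_b$ be a $1$-periodic step function that has the law of $V_b$ over a period. Split $[0,1)$ into $N$ equal intervals, let $U_0,\dots,U_{N-1}$ be uniform on $[0,1)$, independent of each other and of $J$, and set
\[
f(\omega,s)=v_{\omega_J}\big(Ns+U_{\lfloor Ns\rfloor}\big).
\]
The mean of $f(\omega,\cdot)$ over each interval is $u_J(\omega)$. So $f$ is a density, and $D(f,f_J)$ equals the bracket in (\ref{bayes}). All these densities have a common bound, so they lie in $\cF(A)$ after a dilation.

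If a density $\hat f$ puts mass $m$ outside the cube, then
\[
D(f,\hat f)=\int_{\rm cube}\big[\ell(f,\hat f)-\beta(\hat f-1)\big]+(\varphi(0)-\beta)m .
\]
The last term is nonnegative. The integrand is bounded below by a constant independent of $N$, because $f$ is bounded and $\ell(p,q)/q\to\varphi(0)>\beta$ as $q\to\infty$, uniformly for bounded $p$.

Given $(J,U)$, the intervals that contain the observations are independent and uniform. They are distinct with probability at least $1-n^2/N$. On this event, integrating out $U$ gives the likelihood $\prod_iu_J(\omega^i)$. So, conditionally on this event, $(J,\omega^1,\dots,\omega^n)$ has the law described before the lemma and the posterior law of $J$ is $\pi$. Under the posterior, the shifts of the unvisited intervals remain uniform and independent of $J$. At a point $(\omega,s)$ with $s$ in an unvisited interval, the posterior mean of the integrand is therefore at least $\Gamma(\bar\omega)$. The visited intervals have total length at most $n/N$, and $\Gamma$ is bounded. Bounding the supremum over $f$ by the average and letting $N\to\infty$ proves (\ref{bayes}).

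For the second claim put $L_j=\prod_iu_j(\omega^i)$. By symmetry,
\[
\E\sum_j\pi_j^2=\E\pi_J=\E\Big[\frac{L_1}{\sum_jL_j}\ \Big|\ J=1\Big].
\]
Given $J=1$, the mean of $L_1$ is $(1+\chi)^n\le e^{n\chi}$, and $L_2,\dots,L_M$ are independent with mean $1$ and variance at most $e^{n\chi}$. By Chebyshev's inequality, $\sum_{j\ge2}L_j<(M-1)/2$ with probability at most $4e^{n\chi}/(M-1)$. The expectation is thus at most $6e^{n\chi}/(M-1)\le12e^{n\chi}/M$.
\end{proof}

\begin{theo}\label{thlow}
Let $\varphi$ satisfy (\ref{assump}), $M\ge2$ and $n\ge1$. Then $R_{\Lambda_*+a}(M,n)\ge c\,\psi_n(M,a)$ for $0\le a\le1$, and $R_{\Lambda_*-a}(M,n)\ge ca^3$ for $0<a\le\Lambda_*$.
\end{theo}

\begin{proof}
Let $(y_1,W_1)$ be $\eps$-extremal, $W_0=1$, $y_0=1+r(1-y_1)/(1-r)$ and $\beta=0$. We take $r\le r_0$, where the constant $r_0\le1/2$ is small enough to ensure $y_0\in[1/2,2]$. Then $F_0(y_0)\le Cr^2$ and $\chi\le C_0r\eta^2$ for a constant $C_0$.

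The function $F_1$ is convex, nonnegative, and at most $C$ on $[0,2]$. Writing $v=\min(1,|q-1|)$, we get $F_1(q)\ge F_1(1)-Cv$. Also $F_0(q)\ge\ell(1,q)/2\ge cv^2$. Hence
\begin{equation}\label{gam}
\Gamma(x)\ge xF_1(1)-Cx^2 .
\end{equation}
Indeed, for $x\le1/2$ we minimize $cv^2/2-Cxv$ over $v$, and for $x>1/2$ we use $\Gamma\ge0$. By Lemma \ref{lemconst},
\[
F_1(1)-(\Lambda_*+a)F_1(y_1)\ge\eta\,\ell(y_1,1)-Ca-\eps\ge c\eta-Ca-\eps .
\]
Combining these bounds with (\ref{moments}) and Lemma \ref{lemhide}, and letting $\eps\to0$, we obtain
\begin{equation}\label{master}
R_{\Lambda_*+a}(M,n)\ge r\Big[c\eta-C\Big(a+r+\frac{\exp(C_0nr\eta^2)}M\Big)\Big].
\end{equation}

We claim that
\begin{equation}\label{lowt}
R_{\Lambda_*+a}(M,n)\ge c\min\{t^2,\gamma(t)\}\qquad\text{if }\max(a,1/M)\le t\le1 .
\end{equation}
Let $B$ be a large constant and $t_0=\min(r_0,1/(2B))$. For $t\le t_0$, take
\[
\eta=Bt,\qquad r=\min\Big\{t,\frac{\log(1+Mt)}{C_0n\eta^2}\Big\}.
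\]
The exponential in (\ref{master}) is then at most $1+Mt\le2Mt$. So the bracket is at least $(cB-4C)t$, which exceeds $t$ for $B$ large. This proves (\ref{lowt}) for $t\le t_0$. For $t>t_0$ it follows from (\ref{fano}).

Apply (\ref{lowt}) with $t=\max(a,1/M,\tau)$. If $t=\max(a,1/M)$, then $t^2\ge\tau^2$ and $\gamma(t)\ge(\log2)\gamma(a)$. Otherwise $t=\tau$ and $M\tau\ge\max\{1,((\log2)M^3/n)^{1/3}\}$. It follows that $\log(1+M\tau)\ge c\log(2+M^3/n)\ge cn\tau^3$, that is, $\gamma(\tau)\ge c\tau^2$. In both cases the first assertion follows.

For the second assertion it is enough to treat $M=2$, since candidates may be repeated. Take $\eta=0$ and keep only the coordinate $\omega_1$. The dictionary consists of $f_1$ and the uniform density on the cube. With probability $\rho$, let $f$ be the random density of Lemma \ref{lemhide} with $J=1$; otherwise let $f$ be uniform. Here $u_1=1$ and $F_0=\ell(1,\cdot)$. When the observations fall in distinct intervals, the posterior probability of the first alternative is thus still $\rho$. The proof of (\ref{bayes}), followed by (\ref{gam}) and Lemma \ref{lemconst}, gives
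\[
R_{\Lambda_*-a}(2,n)\ge\int\Gamma(\rho\omega_1)\,d\mu-(\Lambda_*-a)\rho\big[rF_1(y_1)+Cr^2\big]\ge r\rho\,(ca-\eps-C\rho-Cr).
\]
Let $\eps\to0$, and take $r=\rho$ equal to a small multiple of $a$.
\end{proof}

When $\Lambda_-=\Lambda_+$, extremal pairs from the two sides can be balanced against each other, and $r$ no longer has to be small.

\begin{theo}\label{thtie}
If $\Lambda_-=\Lambda_+$ and $n^2\le M\le e^n$, then $R_{\Lambda_*}(M,n)\ge c(\log M/n)^{1/2}$.
\end{theo}

\begin{proof}
Take $\eps$-extremal pairs with $y_1<1<y_0$, and put $r=(y_0-1)/(y_0-y_1)$. Then $r\le1-c_0$ for a constant $c_0>0$. Let $\beta_b$ be a subgradient of $F_b$ at $1$; it satisfies $|\beta_b|\le C$. Then $\beta=r\beta_1+(1-r)\beta_0$ is a subgradient of $F=rF_1+(1-r)F_0$ at $1$. The slope of $F_1$ at infinity is $\varphi(0)$, so $\beta_1\le\varphi(0)$. Since $F_0(y_0)\le F_0(1)$, we have $\beta_0\le0$. Thus $-C\le\beta\le(1-c_0)\varphi(0)$.

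By Jensen's inequality, $F_b(q)\ge\ell(\E V_b,q)\ge(1-c_0/2)\varphi(0)q$ for $q\ge C$. Comparing with the value at $q=1$, we see that the infimum defining $\Gamma$ may be restricted to $q\le C$. On this range $|F_1-F_0|\le C$, so $\Gamma(x)\ge F(1)-C|x-r|$. Moreover $F_b(1)-\Lambda_*F_b(y_b)\ge c\eta-\eps$ for $b=0,1$, and $\chi\le C\eta^2$. Lemma \ref{lemhide} and (\ref{moments}) give, as $\eps\to0$,
\[
R_{\Lambda_*}(M,n)\ge c\eta-C\big(e^{Cn\eta^2}/M\big)^{1/2}.
\]
Let $\eta$ be a small multiple of $(\log M/n)^{1/2}$. The subtracted term is then at most $CM^{-1/4}\le Cn^{-1/2}$. This proves the theorem when $M$ exceeds a constant. For the other values of $M$, the sample size $n$ is bounded and (\ref{fano}) applies.
\end{proof}

\section{Upper bounds}\label{secup}

In this section $f,f_1,\dots,f_M$ are arbitrary densities on a $\sigma$-finite measure space.

\begin{theo}\label{thup}
Let $\varphi$ satisfy (\ref{assump}), and let $0\le a\le1$.
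\begin{enumerate}
\item[(i)] Suppose that $\Lambda_-\ne\Lambda_+$. For each integer $k\ge1$ there is an aggregate $\tilde f_n$ such that, for all $f$,
\[
\E_fD(f,\tilde f_n)\le(\Lambda_*+a)\min_jD(f,f_j)+C\Big[\Big(\frac1k-a\Big)_+^2+\frac1n\log\binom{M+k-1}{k}\Big].
\]
For every $x>0$, with probability at least $1-e^{-x}$, the loss $D(f,\tilde f_n)$ is at most the right side plus $Ckx/n$.
\item[(ii)] With no condition on $\Lambda_\pm$, for each $t\in(0,1]$ there is an aggregate $\tilde f_n$ such that, for all $f$,
\[
\E_fD(f,\tilde f_n)\le(\Lambda_*+a)\min_jD(f,f_j)+C\Big[(t-a)_++\frac{\log M}{nt}\Big].
\]
\end{enumerate}
\end{theo}

Like the progressive mixture, $\tilde f_n$ is an average of sequential estimates. As in the $L_1$ procedures of \citet{kst} and \citet{aamand}, each estimate is a pointwise center of the weighted candidates, and the weights are updated multiplicatively. The rate in (i) needs two further ingredients: a negative quadratic term in the weighted mean of the scores (Lemma \ref{lemcenter}), and weights whose variance this term can absorb (Lemma \ref{lemgrid}).

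Put $\Lambda=\Lambda_*+a$ and $z(y)=(y-1)/(y+1)$. Let $b(y)=\Lambda-\Lambda_-$ for $y\le1$ and $b(y)=\Lambda-\Lambda_+$ for $y>1$. We set $w/0=\infty$ for $w>0$ and $0/0=0$. Bounded monotone functions are extended to $\infty$ by their limits.

\begin{lem}\label{lemlin}
There are a constant $c_0>0$ and a continuous nondecreasing function $\sigma$, with the same sign as $z$ and $|\sigma|\asymp|z|$, such that for all $p,q,w\ge0$ and $y=w/q$,
\begin{equation}\label{lin}
\ell(p,q)-\Lambda\ell(p,w)\le\sigma(y)(p-q)-c_0\,b(y)z(y)^2(p+q+w).
\end{equation}
\end{lem}

\begin{proof}
It is enough to treat $q=1$. Homogeneity then gives all $q>0$, and $q=0$ follows by a limit. The case $y=1$ is clear. Put $L=\Lambda_-$ if $y<1$ and $L=\Lambda_+$ if $y>1$, and let $g_y(p)=\ell(p,1)-L\ell(p,y)$. We have $\E g_y(W)\le0$ for every $W$. For two-valued $W$ this says that
\[
s^-(y):=\sup_{p>1}\frac{g_y(p)}{p-1}\ \le\ s^+(y):=\inf_{0\le p<1}\frac{g_y(p)}{p-1}.
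\]
Also $s^-(y)\le\varphi_\infty$. Define $s(y)=s^-(y)$ for $y<1$, $s(1)=0$, and $s(y)=\min(s^+(y),\varphi_\infty)$ for $y>1$. Then $s^-\le s\le s^+$, so
\begin{equation}\label{support}
g_y(p)\le s(y)(p-1)\qquad\text{for all }p\ge0 .
\end{equation}
Taking $p=y$ gives $s(y)(y-1)\ge\ell(y,1)$. So $s$ has the sign of $z$, and $|s|\ge c|z|$. For $y\le2$, taking $p=2-y$ gives $s(y)(y-1)\le L\ell(2-y,y)\le C(y-1)^2$. Together with $s\le\varphi_\infty$, this shows that $|s|\le C|z|$. The monotonicity properties of $\ell(p,\cdot)$ show that $s$ is nondecreasing.

Continuity at $1$ follows from $|s|\le C|z|$. Now let $y$ range over a compact interval that does not contain $1$. Then $g_y(1)$ is negative and bounded away from $0$, so the supremum and the infimum may be restricted to $|p-1|\ge\delta$ for some $\delta>0$. For these $p$ the functions $y\mapsto\ell(p,y)/(p-1)$ are equicontinuous, by homogeneity. Hence $s$ is continuous.

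Finally, put $b'=(\Lambda-L)/(L+1)$ and $\sigma=(1+b')s$. Then
\[
\ell(p,1)-\Lambda\ell(p,y)=(1+b')g_y(p)-b'\big[\ell(p,1)+\ell(p,y)\big].
\]
By (\ref{support}), it remains to show that the bracket is at least $cz(y)^2(p+1+y)$. If $p>2(1+y)$, this follows from $\ell(p,1)\ge cp$. If $p\le2(1+y)$, it follows from the lower bound $c(y-1)^2/(2p+1+y)$, given by (\ref{comp}) and the Cauchy--Schwarz inequality.
\end{proof}

Let $\pi$ be a probability vector with positive entries. We define a density $h$, the \emph{center} of the candidates under $\pi$. The function $\tilde\sigma=\sigma+z/n$ is bounded, continuous and strictly increasing. For $\tilde\sigma(0)<\zeta<\tilde\sigma(\infty)$, put
\[
h_\zeta(x)=\inf\Big\{q>0:\ \sum_j\pi_j\tilde\sigma\big(f_j(x)/q\big)\le\zeta\Big\}.
\]
This is continuous in $\zeta$, and strictly decreasing as long as it is positive. It is at most $\max_jf_j(x)/\tilde\sigma^{-1}(\zeta)$. It tends to $0$ as $\zeta\uparrow\tilde\sigma(\infty)$, and to $\infty$ as $\zeta\downarrow\tilde\sigma(0)$ wherever some $f_j$ is positive. So there is a unique $\zeta$ with $\int h_\zeta=1$, and we set $h=h_\zeta$. With $y_j=f_j/h$,
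\begin{equation}\label{center}
\sum_j\pi_j\tilde\sigma(y_j)\le\zeta\quad\text{everywhere, with equality on }\{h>0\}.
\end{equation}
Write $z_j=z(y_j)$, so that $z_j(f_j+h)=f_j-h$. Define the \emph{scores} $G_j$ and the functions $e_j$ by
\[
G_j=\sigma(y_j)-\int\sigma(y_j)h-c_0\Big[b(y_j)z_j^2+\int b(y_j)z_j^2(f_j+h)\Big],\qquad e_j=|z_j|+\|f_j-h\|_1\le3 .
\]
Below, $\ip\cdot\cdot$ is the inner product of $\R^M$ and $e^2=(e_j^2)_j$.

\begin{lem}\label{lemcenter}
For every density $f$ and every $j$,
\begin{equation}\label{score}
D(f,h)-\Lambda D(f,f_j)\le\int G_jf .
\end{equation}
There are constants $c_1,C_1>0$ such that, at every point, $|G_j|\le C_1e_j$ and
\begin{equation}\label{drift}
\ip\pi G\le\frac4n-c_1a\ip\pi{e^2}-c_1\mathbf 1_{\{\Lambda_-\ne\Lambda_+\}}\ip\pi e^2 .
\end{equation}
\end{lem}

\begin{proof}
Integrating (\ref{lin}) with $(p,q,w)=(f,h,f_j)$ gives (\ref{score}). The bound on $|G_j|$ follows from $|\sigma|\le C|z|$ and $|z|\le1$.

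Put $m=\sum_j\pi_j\sigma(y_j)$ and $\bar m=\int mh$. By (\ref{center}), $m-\bar m\le2/n$, and hence $m-\bar m\le4/n-|m-\bar m|$. Let $\Delta=|\Lambda_--\Lambda_+|$. The function $b$ equals $a$ on one side of $1$ and $a+\Delta$ on the other. Let $w_j=|z_j|$ where $y_j$ is on the latter side, and $w_j=0$ elsewhere; if $\Delta=0$, choose either side. Put
\[
T=\sum_j\pi_j\Big(w_j+\int w_j(f_j+h)\Big).
\]
We have $b(y_j)z_j^2=az_j^2+\Delta w_j^2$ and $\int(f_j+h)=2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{drift2}
\ip\pi G\le\frac4n-|m-\bar m|-\frac{c_0}3\,a\ip\pi{e^2}-\frac{c_0}3\,\Delta T^2 .
\end{equation}

Since $f_j$ and $h$ have the same integral, $\int w_j(f_j+h)=\|f_j-h\|_1/2$. Hence $\sum_j\pi_j\|f_j-h\|_1\le2T$ and $|\bar m|\le CT$. In the sum defining $m$, the positive and the negative terms have total sizes that differ by $|m|$, and one of these totals is at most $C\sum_j\pi_jw_j$. Thus
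\[
\sum_j\pi_j|z_j|\le C\sum_j\pi_j|\sigma(y_j)|\le C(T+|m|)\le C(T+|m-\bar m|).
\]
As $|m-\bar m|\le C$, we obtain $\ip\pi e^2\le C(T^2+|m-\bar m|)$. With (\ref{drift2}), this proves (\ref{drift}).
\end{proof}

Exponential weights on $\{1,\dots,M\}$ produce a variance term $\ip\pi{e^2}$, which can be much larger than $\ip\pi e^2$. We put the weights instead on the grid
\[
\Theta_k=\Big\{\theta\in\{0,1/k,\dots,1\}^M:\ \sum_j\theta_j=1\Big\},\qquad|\Theta_k|=\binom{M+k-1}k .
\]
This grid is familiar from Maurey's argument in convex aggregation \citep{nem,tsy}. Here it serves to reduce the variance, although we compete only with its vertices.

\begin{lem}\label{lemgrid}
Let $v\in\R^M$. Let $\theta$ be drawn from $\Theta_k$ with probability proportional to $\exp\ip\theta v$, and put $\pi=\E\theta$. For every $e\in[0,\infty)^M$,
\[
\E\ip\theta e^2\le2\ip\pi e^2+\frac1k\ip\pi{e^2}.
\]
\end{lem}

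\begin{proof}
Put $N=k\theta$ and $x_j=\exp(v_j/k)$. Let $S_m$ be the sum of all monomials of degree $m$ in $x_1,\dots,x_M$, with $S_m=0$ for $m<0$. The sequence $(S_m)$ is a convolution of geometric sequences. Convolution preserves log-concavity of positive sequences \citep{hoggar}, so $S_kS_{k-s-t}\le S_{k-s}S_{k-t}$ for integers $s,t\ge1$. Now $\PP(N_j\ge s)=x_j^sS_{k-s}/S_k$ and, for $j\ne l$, $\PP(N_j\ge s,N_l\ge t)=x_j^sx_l^tS_{k-s-t}/S_k$. Therefore
\[
\PP(N_j\ge s,N_l\ge t)\le\PP(N_j\ge s)\PP(N_l\ge t),\qquad\PP(N_j\ge s+t)\le\PP(N_j\ge s)\PP(N_j\ge t).
\]
Summing over $s,t\ge1$ gives $\E N_jN_l\le\E N_j\,\E N_l$ and $\E N_j(N_j-1)\le2(\E N_j)^2$. The lemma follows on expanding the square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thup}]
(i) Let $\lambda=\min\{1/(6C_1),\,c_1/(16C_1^2)\}$ and $s=\lambda/k$. Start from $v^{(1)}=0$. For $i=1,\dots,n$, let $\pi^{(i)}$ be the mean vector of Lemma \ref{lemgrid} for $v=v^{(i)}$. Let $h^{(i)}$ and $G^{(i)}$ be the center and the scores under $\pi^{(i)}$, and put
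\[
Y^{(i)}_j=G^{(i)}_j(X_i)+s\,G_j^{(i)}(X_i)^2,\qquad v^{(i+1)}=v^{(i)}+\lambda Y^{(i)}.
\]
The aggregate is $\tilde f_n=n^{-1}\sum_{i=1}^nh^{(i)}$. The quadratic correction in $Y^{(i)}$ is needed only for the bound in probability; corrections of this kind are used by \citet{hzc}.

Let $Z_i=\sum_{\theta\in\Theta_k}\exp\ip\theta{v^{(i)}}$. Fix $i$, drop the superscripts, and evaluate all functions at $X_i$. We have $|sG_j|\le1/2$, $|Y_j|\le2C_1e_j$ and $\lambda|Y_j|\le1$. The inequality $\exp(u)\le1+u+u^2$ for $u\le1$, Lemma \ref{lemgrid} and (\ref{drift}) give
\begin{align*}
\frac1\lambda\log\frac{Z_{i+1}}{Z_i}
&\le\ip\pi G+\lambda C_1^2\Big(8\ip\pi e^2+\frac5k\ip\pi{e^2}\Big)\\
&\le\frac4n+c_1\Big(\frac1k-a\Big)\ip\pi{e^2}-\frac{c_1}2\ip\pi e^2
\ \le\ \frac4n+\frac{9c_1}2\Big(\frac1k-a\Big)_+^2 .
\end{align*}
In the last step we used $\ip\pi{e^2}\le3\ip\pi e$ and maximized over $\ip\pi e$. We have $Z_1=|\Theta_k|\ge2$. Since $\Theta_k$ contains the vertices of the simplex, $Z_{n+1}\ge\exp(\lambda\sum_iY_j^{(i)})$. Hence, for every sample and every $j$,
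\begin{equation}\label{regret}
\frac1n\sum_{i=1}^nY_j^{(i)}\le C\Big[\Big(\frac1k-a\Big)_+^2+\frac{\log|\Theta_k|}n\Big].
\end{equation}

Let $j$ minimize $D(f,f_j)$, and put $g_i=\int G_j^{(i)}f$. By convexity of $D(f,\cdot)$ and (\ref{score}),
\[
D(f,\tilde f_n)-\Lambda D(f,f_j)\le\frac1n\sum_{i=1}^ng_i .
\]
The function $G^{(i)}$ depends only on $X_1,\dots,X_{i-1}$, so $\E g_i\le\E Y_j^{(i)}$. With (\ref{regret}), this proves the bound in expectation. Next, $\exp(-u-u^2)\le1-u$ for $u\le1/2$, so
\[
\E\big[\exp\big(s(g_i-Y_j^{(i)})\big)\,\big|\,X_1,\dots,X_{i-1}\big]\le\exp(sg_i)(1-sg_i)\le1 .
\]
By Markov's inequality, $\sum_ig_i\le\sum_iY_j^{(i)}+x/s$ with probability at least $1-e^{-x}$. This proves the bound in probability.

(ii) Run the same procedure with $k=1$, $Y^{(i)}=G^{(i)}(X_i)$, and step $\lambda t$ in place of $\lambda$. By (\ref{drift}),
\[
\frac1{\lambda t}\log\frac{Z_{i+1}}{Z_i}\le\ip\pi G+\lambda tC_1^2\ip\pi{e^2}\le\frac4n+9c_1(t-a)_+ .
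\]
Here $Z_1=M$, and we conclude as in (i).
\end{proof}

For small $M$, Theorem \ref{thup} exceeds the lower bound by a logarithm. For the power divergences, maximum likelihood removes it. Let $\mathcal C$ be the convex hull of $f_1,\dots,f_M$. Let $\hat f_n$ be a measurable maximizer of the likelihood over $\mathcal C$, after discarding the observations at which all the $f_j$ vanish. \citet{clmqz} obtained the Hellinger rate $M/n$ on $\mathcal C$ from a local entropy bound. To get the smallest leading constant we use instead a leave-one-out argument with leverage scores, in the spirit of \citet{fw}.

\begin{theo}\label{thmle}
Let $0<\alpha<1$ and $B=(1-\alpha)^{-1/\alpha}$. For every density $f$,
\[
\E_fD_\alpha(f,\hat f_n)\le\frac1\alpha\inf_{g\in\mathcal C}D_\alpha(f,g)+4(1-\alpha)B\,\frac{M-1}{n+1}.
\]
In particular, $\E_fH^2(f,\hat f_n)\le2\inf_{g\in\mathcal C}H^2(f,g)+16(M-1)/(n+1)$.
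\end{theo}

\begin{proof}
For $p,q,w\ge0$ and $m=\min(w/q,B)$,
\[
p^\alpha w^{1-\alpha}\le\alpha\,p^\alpha q^{1-\alpha}+\alpha(1-\alpha)\,pm+(1-\alpha)^2w .
\]
If $m=w/q$, this is the arithmetic--geometric mean inequality with weights $\alpha$, $\alpha(1-\alpha)$, $(1-\alpha)^2$. If $m=B$, apply that inequality to $(1-\alpha)Bp$ and $(1-\alpha)w$ with weights $\alpha$, $1-\alpha$. Integrating with $(p,q,w)=(f,\hat f_n,g)$, where $g\in\mathcal C$, gives
\begin{equation}\label{mlelin}
D_\alpha(f,\hat f_n)-\frac1\alpha D_\alpha(f,g)\le(1-\alpha)\Big[\int f\min(g/\hat f_n,B)-1\Big].
\end{equation}

Consider $n+1$ observations, and let $I$ be the set of indices that are not discarded. Let $\hat g$ maximize the likelihood of the whole sample, and let $\hat g_i$ be the estimator computed without $X_i$. The vectors $((g'-g'')(X_l)/\hat g(X_l))_{l\in I}$, with $g',g''\in\mathcal C$, span a space of dimension at most $M-1$. Let $\Pi$ be the orthogonal projection onto it.

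Fix $i\in I$. Put $\xi_l=\hat g_i(X_l)/\hat g(X_l)-1$ for $l\in I$, and $s_i=-\xi_i\le1$. Note that $\Pi\xi=\xi$. The first-order conditions for $\hat g$ and $\hat g_i$ give
\[
\sum_{l\in I}\xi_l\le0,\qquad\sum_{l\in I\setminus\{i\}}\Big(\frac1{1+\xi_l}-1\Big)\le0 .
\]
Adding them, we get $\sum_{l\ne i}\xi_l^2/(1+\xi_l)\le s_i$. So $s_i\ge0$, each $\xi_l$ is less than $2$, and $\|\xi\|^2\le3s_i+s_i^2\le4s_i$. By the Cauchy--Schwarz inequality, $s_i^2\le\Pi_{ii}\|\xi\|^2\le4\Pi_{ii}s_i$. Hence $\sum_{i\in I}s_i\le4\operatorname{tr}\Pi\le4(M-1)$.

Let $m_i=\min(g(X_i)/\hat g_i(X_i),B)$, which is $0$ for $i\notin I$. For $i\in I$ we have $(1-s_i)m_i\le g(X_i)/\hat g(X_i)$. The first-order condition for $\hat g$ gives $\sum_{i\in I}g(X_i)/\hat g(X_i)\le|I|$. Therefore $\sum_im_i\le n+1+4B(M-1)$. Each $m_i$ has expectation $\E\int f\min(g/\hat f_n,B)$, so the theorem follows from (\ref{mlelin}).
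\end{proof}

\begin{proof}[Proof of Theorems \ref{thH} and \ref{thgen}]
Lemma \ref{lemconst} gives $1<\Lambda_*<\infty$. The lower bounds are (\ref{fano}) and Theorems \ref{thlow} and \ref{thtie}. Since $D$ is bounded, $R_\Lambda\le C$. The upper bound in Theorem \ref{thgen}(i) then follows from Theorem \ref{thup}(ii) with $t=a=\min(1,\Lambda-\Lambda_*)$. The one in Theorem \ref{thgen}(iii) follows with $a=0$ and $t=(\log M/n)^{1/2}$.

Now let $\Lambda_-\ne\Lambda_+$. We apply Theorem \ref{thup}(i), using
\[
\log|\Theta_k|\le\min\big\{k\log\big(e(1+M/k)\big),\ M\log\big(e(1+k/M)\big)\big\}.
\]
If $\tau<1$, take $k=\lceil1/\tau\rceil$. Since $\log(e(1+M\tau))\le C\log(2+M^3/n)=Cn\tau^3$, we get $R_{\Lambda_*+a}\le C\tau^2$. This bound also holds when $\tau=1$. There are three cases.
\begin{itemize}
\item If $a\ge1/M$, the choice $k=\lceil1/a\rceil$ gives $R_{\Lambda_*+a}\le C\gamma(a)$ as well. Hence $R_{\Lambda_*+a}\le C\psi_n(M,a)$.
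\item If $a<1/M$ and $M^3\ge n$, then $\tau^2\le CM/n\le C\gamma(a)$, and the same conclusion holds.
\item If $a<1/M$ and $M^3<n$, then $\psi_n(M,a)\asymp M/n$. The choice $k=\lceil\sqrt{n/M}\,\rceil$ gives $R_{\Lambda_*+a}\le C(M/n)\log(2n/M^3)$.
\end{itemize}
This proves Theorem \ref{thgen}. For $D_\alpha$ we have $\Lambda_+=1<\Lambda_-=1/\alpha$ by Remark \ref{remex}, and Theorem \ref{thmle} gives $R_{\Lambda_*+a}\le CM/n$ in the third case. Since $H^2=2D_{1/2}$, Theorem \ref{thH} follows.
\end{proof}

\end{document}
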